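# The Period Needed to Learn a Bidirected Tree with Latent Nodes from Cyclostationary Time-Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for learning a bidirected tree of linear systems with cyclostationary inputs require the latent nodes to be far apart, and they do not depend on the period $T$ of the inputs. We show that the period becomes a fundamental limit once latent nodes may be adjacent. Consider trees in which all leaves are observed, no two latent nodes of degree two are adjacent, and every connected set of latent nodes has at most $h$ members. The links are unstructured, complex-valued, possibly noncausal filters, and the inputs are mutually uncorrelated. For $h\ge4$, we prove that the exact covariance of the observed nodes generically determines the tree within this class if and only if $T\ge 6\lceil h/3\rceil-2$. In particular, no fixed period suffices for all such trees. The required period remains linear in $h$ when the links are causal and arbitrarily weak and the latent nodes are far from all leaves.

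## 1 INTRODUCTION

Distribution grids and many other engineered networks are trees whose nodes influence each other in both directions. Their forcing often follows a daily or seasonal cycle, and usually only some nodes carry sensors. Passive topology learning seeks the whole tree, including its latent nodes, from the measured time-series.

For fully observed networks, Wiener filtering was applied to stationary inputs in [2] and to cyclostationary inputs in [3, 4]. Latent nodes have been treated in polytrees [5], in bidirected trees with stationary inputs [6], and through sparse plus low-rank decompositions [7].

The closest work is that of Doddi, Deka and Salapaka [1]. Under a condition on the phases of the links, they reconstruct bidirected trees with complex-valued links and cyclostationary inputs. Their latent nodes must be at least four hops from each other and three hops from every leaf. These spacing conditions come from [6], where relaxing them is left as future work. The same conditions are imposed for every period.

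Time-varying noise is known to help identification [8], and [9] bounds the window length needed for a fully observed causal model. For non-Gaussian models with cycles and latent variables, Dai et al. [10] characterize the equivalent graphs, starting from a mixing matrix identified by independent component analysis. None of these results determines how much latent structure a covariance of period $T$ can reveal.

**Contribution:** We answer this question for trees with observed leaves and no two adjacent latent nodes of degree two. Let $h\ge 4$ bound the size of a connected set of latent nodes. With unstructured two-sided link filters, generic recovery from the exact covariance is possible precisely when
$$T\ \ge\ 6\lceil h/3\rceil-2 .$$
Thus every three additional latent nodes cost six units of period.

- Below the threshold, we construct pairs of trees that no method can separate, even after discarding a closed nowhere dense set of parameters (Theorem 4). A variant with weak causal links, which keeps the distance from the leaves assumed in [1], gives a lower bound of $2\lfloor h/3\rfloor$.
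- From the threshold on, every tree in the class is generically identifiable, without a phase condition (Theorem 11).

To our knowledge, this is the first lower bound on the period needed for topology learning that grows with the latent structure.

Section 2 sets up the model. Section 3 proves the lower bound and Section 4 the matching upper bound. Section 5 gives illustrations and Section 6 concludes. Two technical proofs are in the appendices.

**Notation:** $Y^*$ is the adjoint of $Y$, and $\Im Y=(Y-Y^*)/2\iota$. The symbol $\delta_v$ denotes a coordinate vector, $\mathbf 1$ the all-ones vector, and $y\otimes\tilde y$ the matrix with entries $y_i\tilde y_j$. We write $u\sim v$ for adjacent nodes, $u\simeq v$ for adjacent or equal nodes, and $[i,j]$ for the path from $i$ to $j$.

## 2 Bidirected trees with cyclostationary inputs

A *filter* is a convolution operator on $\mathbb Z$ with an absolutely summable complex impulse response, and it carries the $\ell^1$ norm. Let $\mathcal B$ be the Banach algebra of kernels with $Y(k+T,l+T)=Y(k,l)$ and absolutely summable columns.

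Each $Y\in\mathcal B$ is uniquely $\sum_{k\in\mathbb Z_T}F_kM^k$, where the $F_k$ are filters and $M$ multiplies the sample at time $l$ by $e^{2\pi\iota l/T}$. Its *symbol* is the $T\times T$ matrix
$$Y^{ab}(\omega)=F_{a-b}(\omega+2\pi a/T),\qquad a,b\in\mathbb Z_T .$$
Symbols respect products and adjoints, and filters have diagonal symbols. The symbol of a covariance is the lifted power spectral density in a Fourier basis.

Let $\mathcal G$ be a tree with observed nodes $O$, where $|O|\ge2$. The dynamics are
$$x_u=\sum_{v\sim u}H_{uv}*x_v+e_u . \tag{1}$$
The $H_{uv}$ are nonzero filters, and $I-H(\omega)$ is invertible for all $\omega$. As in [1, Appendix A], impulse responses may be two-sided. The inputs have zero mean and are mutually uncorrelated. Their covariances $R_u\in\mathcal B$ are positive definite, meaning bounded below by a positive multiple of $I$. These parameters form an open subset $\Theta_T(\mathcal G)$ of a real Banach space.

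A latent node is a *relay* if it has degree two and a *junction* if it has degree at least three. A *cluster* is a connected component of the latent nodes.

**Assumption 1.** All leaves are observed, and no two relays are adjacent.

**Assumption 2.** Every cluster has at most $h$ nodes.

Let $\mathcal C_h$ be the class of trees satisfying both assumptions, up to relabeling of latent nodes.

**Definition.** A class is *learnable at period $T$* if some map from observed covariances to trees returns $\mathcal G$ on an open dense subset of $\Theta_T(\mathcal G)$, for every $\mathcal G$ in the class. Two distinct trees are *confusable* if, for any open dense subsets of their parameter sets, some observed covariance arises from both subsets.

A class containing a confusable pair is not learnable. For circular Gaussian inputs, equal covariances mean equal laws, so no other statistic helps. Confusability is an analogue of the quasi-equivalence of [11].

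### 2.1 Path products

We use the classical product form of the inverse of a tree-patterned matrix (see [12]). For $u\sim v$, let the *transmission* $t_{uv}$ be a filter attached to the step from $v$ to $u$, and put $\kappa_{uv}=t_{uv}t_{vu}$. Let $\Gamma_{uv}$ be the product of the transmissions along the path from $v$ to $u$, with $\Gamma_{vv}=1$.

**Lemma 1.** *If every $1-\kappa_{uv}$ is invertible, then $A=\Gamma^{-1}$ exists. Its entries vanish unless $u\simeq v$, and*
$$A_{uv}=-\frac{t_{uv}}{1-\kappa_{uv}}\quad(u\sim v),\qquad A_{uu}=1+\sum_{v\sim u}\frac{\kappa_{uv}}{1-\kappa_{uv}} .$$

**PROOF.** For this matrix, $(Ay)_u=y_u-\sum_{v\sim u}t_{uv}(y_v-t_{vu}y_u)/(1-\kappa_{uv})$. Let $y$ be column $c$ of $\Gamma$. The term of $v$ equals $y_u$ if $c$ lies on the side of $v$, and zero otherwise. Hence $Ay=\delta_c$. ∎

When the $A_{uu}$ are invertible, set $I-H=\operatorname{diag}(A)^{-1}A$ and $S_u=A_{uu}R_uA_{uu}^*$. With $g_c$ denoting column $c$ of $\Gamma$ restricted to $O$, the observed covariance is
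$$\sum_c g_cS_cg_c^* . \tag{2}$$
Conversely, $t_{uv}=G_{uv}/G_{vv}$ for $G=(I-H)^{-1}$. At each frequency, $t\mapsto H$ is therefore an injective rational map between spaces of equal dimension, and so it is birational. It follows that $(t,S)$ are local coordinates on $\Theta_T(\mathcal G)$. Near zero both conversions are power series, so they preserve causality and smallness.

The *skeleton* is obtained by suppressing the relays. A skeleton edge is *long* if it carried a relay and *short* otherwise. Restricted to skeleton vertices, $\Gamma$ is the path-product matrix of the skeleton. From now on $A$, $\sim$ and $\simeq$ refer to the skeleton.

A junction $v$ is unobserved, so $\Gamma A=I$ gives
$$\sum_{u\simeq v}A_{uv}\,g_u=0 . \tag{3}$$
If $c$ is the relay on the edge $uv$, the columns of $u,c,v$ are proportional on each side of that edge. Hence
$$g_c=\eta_c(u)g_u+\eta_c(v)g_v,\qquad \eta_c(u)=\frac{t_{uc}-t_{uv}t_{vc}}{1-\kappa_{uv}}, \tag{4}$$
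and symmetrically for $\eta_c(v)$. When $t_{uc}$ and $t_{vc}$ are invertible, the four transmissions at $c$ can be replaced by the independent coordinates $t_{uv},t_{vu},\eta_c(u),\eta_c(v)$.

**Remark.** Assumption 1 removes two degeneracies that do not depend on $T$. The column of a latent leaf is proportional to that of its neighbor. The columns along a chain of relays lie in one plane, so their outer products lie in a four-dimensional space, which two relays and the two ends generically fill.

## 3 Trees that cannot be learned with a short period

*Given $T$, construct confusable trees with clusters as small as possible.*

The construction rests on a count. A symbol has $T^2$ real entries, while varying a filter in $\Im(FS)$ supplies at most $2T-1$ directions. The next lemma, proved in Appendix A, shows that this count is attained.

**Lemma 2.** *Let $r\ge2$ and $T\le2r-1$. There are positive definite $S_1,\dots,S_r\in\mathcal B$ such that every Hermitian $Y\in\mathcal B$ equals $\sum_c\Im(F_cS_c)$ for some filters $F_c$. If instead $T\le r$, the same holds with causal $F_c$.*

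### 3.1 A subtree that imitates correlated inputs

An *arm of order $n\ge0$* is a subtree of the skeleton with $2n+1$ edges, all long, whose $n$ internal vertices are junctions of degree three. One of its ends is the *root*. The other $n+1$ ends are observed and are called *tips*. Apart from the root, it contains $3n+1$ latent nodes.

The *actual parameters* of an arm are its transmissions and the covariances $S_c$ of its nodes, including the root. Its *relaxed parameters* $(t,N)$ are its skeleton transmissions and a Hermitian matrix $N$ over $\mathcal B$, indexed by its skeleton vertices, with $N_{uv}=0$ unless $u\simeq v$. In the relaxed description, the terms of (2) belonging to the arm are replaced by $\sum_{u,v}g_uN_{uv}g_v^*$.

**Lemma 3.** *Let $\varepsilon>0$ be small. Suppose that either*

*(a) the tips are leaves of the tree and $T\le 6n+3$, or*

*(b) all transmissions are restricted to be causal and $T\le 2n+1$.*

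*Then there are a nonempty open set $\Omega$ in a Banach space and continuous open maps $\pi_1,\pi_2$ from $\Omega$ to the actual and relaxed parameters, respectively, such that $\pi_1(z)$ and $\pi_2(z)$ give the same observed covariance for all $z\in\Omega$. This holds for any parameters outside the arm. The transmissions in $\pi_1(\Omega)$ have norm $O(\varepsilon)$, and $\pi_2(\Omega)$ contains a point with all $t_{uv}=\varepsilon^2$.*

**PROOF.** We add auxiliary variables to the actual parameters and let $\pi_1$ forget them.

In case (a), for each tip $l$ with skeleton neighbor $p$, add an independent copy of $t_{pl}$, to be used in the relaxed description. This transmission enters only the column of $l$. In terms of the relaxed columns, the true column of $l$ is $\eta_l(l)g_l+\eta_l(p)g_p$. Here $\eta_l(p)$ is the difference of the two copies divided by $1-\kappa_{pl}$, and $\eta_l=\delta_l$ when they agree. For all other skeleton vertices put $\eta_u=\delta_u$.

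For each internal vertex $v$ of the arm, add a variable $X_v\in\mathcal B$ and write $a_v=(A_{uv})_u$. Define $\pi_2=(t,N)$ by
$$N=\sum_c\eta_cS_c\eta_c^*+\sum_v\big(a_vX_v\delta_v^*+\delta_vX_v^*a_v^*\big).$$
By (3) and (4), the two observed covariances agree.

Choose a base point as follows. All skeleton transmissions and their copies equal $\varepsilon^2$, and $X_v=0$. For the relay $c$ between a vertex $v$ and its parent $p$, take $\eta_c(p)=\varepsilon$ and $\eta_c(v)=\varepsilon\zeta_v$. The $\zeta_v$ are unit complex numbers with distinct arguments in $(0,\pi/2)$. All actual transmissions are then $O(\varepsilon)$.

Call the relays *movable*, and in case (a) the tips as well. There are $3n+2$ movable nodes in case (a) and $2n+1$ in case (b). Give them the covariances of Lemma 2, and give the other nodes covariance $I$.

We show that the derivative of $N$, with $t$ fixed, is onto. Varying $S_u$ at skeleton vertices produces any diagonal. Varying $S_c$ at a relay changes $N_{vp}$ by $\zeta_v$ times an arbitrary Hermitian element. It remains to produce arbitrary Hermitian *residuals*
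$$Y_v=\Im(\bar\zeta_v\dot N_{vp}),$$
one for each edge.

Let $v$ be internal with children $v_1,v_2$. Take $\dot X_v=\lambda Y$ with $\lambda\in\mathbb C$ and $Y$ Hermitian. Up to a common nonzero real factor, the three residuals at $v$ change by
$$\Im(\lambda\bar\zeta_{v_1})Y,\qquad \Im(\lambda\bar\zeta_{v_2})Y,\qquad -\Im(\lambda\zeta_v)Y .$$
We can choose $\lambda$ so that any prescribed one of these coefficients vanishes and the other two do not. Thus, modulo the range of the derivative, a residual can be moved from any edge to any other, at the cost of a nonzero real factor.

For a filter $F$, the variation $\dot\eta_c(v)=\zeta_vF/\varepsilon$ at a relay creates the residual $\Im(FS_c)$ on its edge. The variation $\dot\eta_l(p)=-\bar\zeta_lF$ at a movable tip creates $\Im(FS_l)$. After moving all residuals to one edge, Lemma 2 gives surjectivity.

Hence the derivative of $\pi_2$ is onto. By Graves' theorem [13], a $C^1$ map between Banach spaces with surjective derivative at a point is open on a neighborhood of that point. Take $\Omega$ to be such a neighborhood. ∎

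Call a relaxed parameter of a whole tree *realizable* if it is obtained through $\pi_2$ from a point whose actual parameters are valid. Lemma 3 gives the following criterion.

> Suppose two distinct trees contain the same arm. Suppose a covariance-preserving homeomorphism $\Psi$ between open sets of their relaxed parameters takes one realizable point to a realizable point. Then the trees are confusable.

Indeed, pull an open dense set of actual parameters back by $\pi_1$ and push it forward by $\pi_2$. The result is open and dense near the realizable point. The sets obtained in this way for the two trees must meet under $\Psi$.

### 3.2 The confusable pairs

**Theorem 4.** *Let $q,d\ge1$ be integers and let $\varepsilon_0>0$. Each of the following is a confusable pair of trees satisfying Assumption 1, and each tree has a single cluster.*

1. *For $T\le6q-3$, there is a pair with $3q-2$ latent nodes each.*
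2. *For $T\le6q-3$, there is a pair with $3q$ latent nodes each, confusable even when all links have norm below $\varepsilon_0$.*
3. *For every $T$, there is a pair with $3\lfloor T/2\rfloor+3$ latent nodes each, all at least $d$ hops from every leaf, confusable even when all links are causal with norm below $\varepsilon_0$.*

**PROOF.** *Part 1.* Take an arm of order $q-1$ whose tips are leaves. In $\mathcal G$ its root is an observed node $j$, whose only other neighbor is an observed leaf $i$. Obtain $\mathcal G'$ by exchanging $i$ and $j$. Let $v$ be the skeleton vertex of the arm next to the root.

We reverse the feedback loop between $i$ and $j$, as in the cycle reversal of [14]. Set
$$t'_{ij}=1/t_{ji},\qquad t'_{ji}=1/t_{ij},\qquad t'_{iv}=t_{ij}t_{jv},\qquad t'_{vi}=t_{vj}t_{ji},$$
and keep all other transmissions. Multiplying along paths gives $g_i=t_{ji}g'_j$, and $g'_u=g_u$ for all skeleton vertices $u\ne i,j$. It also gives $g_j=\alpha g'_i+\beta g_v$, where the filters $\alpha,\beta$ solve
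$$\alpha/t_{ij}+\beta t_{jv}=1,\qquad \alpha t_{vj}t_{ji}+\beta=t_{vj}.$$
Substituting for $g_j$ in $\sum g_uN_{uu'}g_{u'}^*$ yields a matrix $N'$ with the allowed support. Put $S'_j=t_{ji}S_it_{ji}^*$.

Near $t_{ij}=t_{ji}=1$ this defines a covariance-preserving homeomorphism $\Psi$. At $t_{ij}=t_{ji}=1$ we have $\alpha=1$ and $\beta=0$, so the relaxed parameters of the arm are unchanged. Now take $t_{ij}=t_{ji}$ to be a constant slightly below $1$. The arm parameters of both trees lie in $\pi_2(\Omega)$. In both trees, the diagonal entries of Lemma 1 at $i$ and $j$ are large and hence invertible. Both points are realizable, and the criterion applies.

*Parts 2 and 3.* Let the root of the arm be a junction $u$ with two further skeleton neighbors $i,j$, both observed. In $\mathcal G$ the edge $ui$ is long and $uj$ is short. In $\mathcal G'$ the opposite holds.

For part 2 use an arm of order $q-1$ whose tips are leaves. For part 3 use order $\lfloor T/2\rfloor$, and attach observed paths of length $d$ to $i$, $j$ and all tips. Take all skeleton transmissions near $\varepsilon^2$, and again let $v$ be the arm vertex next to the root.

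By (3), $g_u=y_i+y_j+y_v$, where $y_k=-(A_{ku}/A_{uu})g_k$. Write the column of the relay $c$ outside the arm as
$$(\sigma g_u+y_i)\theta\ \text{ in }\mathcal G,\qquad (-\sigma g_u+y_j)\theta\ \text{ in }\mathcal G' .$$
Here $\sigma$ is near $\varepsilon^2$ and $\theta$ is near $1/\varepsilon$. These filters are local coordinates for $\eta_c$, and the transmissions at $c$ are $O(\varepsilon)$.

Use the same $\sigma,\theta,S_c$ in both trees and put $S=\theta S_c\theta^*$. The contribution of $c$ in $\mathcal G$ minus its contribution in $\mathcal G'$ is
$$y_iSy_i^*-y_jSy_j^*+Z+Z^*,\qquad Z=g_u\sigma S\,(g_u-y_v)^* .$$
This difference is absorbed by translating $S_i,S_j,N_{uu},N_{uv},N_{vu}$. The translation depends continuously on the other coordinates, so it defines a homeomorphism $\Psi$. It vanishes at $S_c=0$. When $S_c$ is a small positive multiple of $I$, both points are therefore realizable. Choosing $\varepsilon$ small completes the proof. ∎

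## 4 Learning the tree with a long period

*Given the observed covariance of a generic system on a tree in $\mathcal C_h$, determine the tree.* Throughout this section, $q=\lceil h/3\rceil\ge2$ and $T\ge6q-2$.

By (2), the observed symbol at $\omega=0$ consists of the $O\times O$ blocks
$$\Sigma^{ab}=\sum_c s_c^{ab}\,g_c^a\otimes\tilde g_c^b,\qquad a,b\in\mathbb Z_T. \tag{5}$$
Here $g^a$ is built from the transmissions $t^a$ at frequency $2\pi a/T$, and $\tilde g^b$ from $\tilde t^b=\overline{t^b}$.

We now treat all $t^a,\tilde t^b,s_c^{ab}$ as independent complex variables. Let $V(\mathcal G)$ be the Zariski closure of the image of (5), an irreducible variety. *Generic* will mean outside a proper algebraic subset. The main task is to show that $V(\mathcal G)$ determines $\mathcal G$.

### 4.1 Rigid certificates

A *certificate* for $\mathcal G$ is a linear functional $w$ on $O\times O$ matrices, depending rationally on one pair $(t,\tilde t)$, that annihilates every $g_c\otimes\tilde g_c$. Write $w^{ab}=w(t^a,\tilde t^b)$.

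The *motion* of a tangent vector to the parameter space is its part $(\dot t^a,\dot{\tilde t}{}^b)_{a,b}$. Define linear forms on motions by
$$\ell_c^{ab}=w^{ab}\big(\dot g_c^a\otimes\tilde g_c^b+g_c^a\otimes\dot{\tilde g}{}_c^b\big)=-\dot w^{ab}(g_c^a\otimes\tilde g_c^b), \tag{6}$$
and put
$$\ell^{ab}=\sum_cs_c^{ab}\ell_c^{ab}=w^{ab}(\dot\Sigma^{ab}).$$
A tangent vector is *local* if at most one block $\dot\Sigma^{ab}$ is nonzero. The certificate is *rigid* if, at a generic point, every local tangent vector satisfies $\ell_c^{ab}=0$ for all $a,b,c$.

**Lemma 5.** *Let $\mathcal E$ be a linear space of motions that depends rationally on the transmissions alone and is equivariant under separate permutations of the indices $a$ and $b$. Suppose that, generically, $\mathcal E$ contains the motion of every local vector and the $T^2$ forms $\ell^{ab}$ have rank less than $T^2$ on $\mathcal E$. Then $w$ is rigid.*

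**PROOF.** On $\mathcal E$, some $\ell^{ab}$ generically lies in the span of the others. By symmetry this holds for every $(a,b)$. The other forms do not involve $(s^{ab}_c)_c$. Varying these numbers shows that each $\ell_c^{ab}$ lies in their span. A local vector annihilates all but at most one of the $\ell^{ab}$. It therefore annihilates all of them, and hence every $\ell_c^{ab}$. ∎

**Lemma 6.** *Suppose $V(\mathcal G)=V(\mathcal G')$, and fix finitely many rigid certificates of each tree. There are parameters of the two trees, avoiding any prescribed proper algebraic subsets, at which each of these certificates of $\mathcal G$ satisfies*
$$w^{ab}(g_c'^{\,a}\otimes\tilde g_c'^{\,b})=0\quad\text{for all }a,b\text{ and all nodes }c\text{ of }\mathcal G',$$
*and symmetrically for the certificates of $\mathcal G'$.*

**PROOF.** The image of a nonempty Zariski open set of parameters contains a dense open subset of the variety. By generic smoothness, we can choose generic parameters of both trees with a common image, at which both differentials map onto the tangent space of the variety.

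Varying only $s_c'^{\,ab}$ gives a tangent vector whose only nonzero block is $g_c'^{\,a}\otimes\tilde g_c'^{\,b}$. It is the image of a local vector of $\mathcal G$, for which $\ell^{ab}=0$. ∎

### 4.2 Certificates on at most four nodes

For observed $i\ne j$, the ratio $g_c(i)/g_c(j)$ depends only on the *projection* of $c$ to $[i,j]$, meaning the nearest node of that path. Distinct projections generically give distinct ratios, since their quotient is a product of $\kappa$'s or its inverse.

For observed $i\neq j$ and $k\ne l$, call $(ij|kl)$ *covered* if there are $p\in[i,j]$ and $\tilde p\in[k,l]$ such that every node projects to $p$ on $[i,j]$ or to $\tilde p$ on $[k,l]$. The two pairs may overlap. A covered pair has the certificate
$$w(y\otimes\tilde y)=(y_i-\lambda y_j)(\tilde y_k-\tilde\lambda\tilde y_l),\qquad \lambda=\frac{g_p(i)}{g_p(j)},\quad \tilde\lambda=\frac{\tilde g_{\tilde p}(k)}{\tilde g_{\tilde p}(l)} . \tag{7}$$

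**Lemma 7.** *Certificate (7) is rigid. Edge-disjoint paths form a covered pair. If the paths of a covered pair share an edge, their intersection is a single edge with both ends observed.*

**PROOF.** By (6), the forms $\ell^{ab}$ depend only on the $2T<T^2$ numbers $\dot\lambda^a,\dot{\tilde\lambda}{}^b$. Lemma 5 applies with $\mathcal E$ the space of all motions.

For edge-disjoint paths, take $p$ and $\tilde p$ to be their mutually nearest nodes.

In a covered pair, every common node of the paths is $p$ or $\tilde p$. A shared edge must therefore be $p\tilde p$. If $[k,l]$ continued beyond $\tilde p$, its next node would project neither to $p$ on $[i,j]$ nor to $\tilde p$ on $[k,l]$. So $\tilde p$ is an end of $[k,l]$ and is observed. The same argument applies to $p$. ∎

Next let $v$ be a junction, and restrict all vectors to three observed nodes, labeled $1,2,3$, in distinct branches at $v$. With entrywise division, define
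$$w_{\gamma,\tilde\gamma}(y\otimes\tilde y)=\det[\mathbf 1,\ y/\gamma,\ \tilde y/\tilde\gamma].$$

**Lemma 8.** *The following hold at generic parameters.*

1. *The choice $\gamma=g_v/g_v(1)$, $\tilde\gamma=\tilde g_v/\tilde g_v(1)$ gives a rigid certificate.*
2. *Let $\gamma^a,\tilde\gamma^b$ have invertible entries in $\mathbb C$ or in $\mathbb C[z]/(z^2)$. If $w_{\gamma^a,\tilde\gamma^b}$ annihilates $g_c^a\otimes\tilde g_c^b$ for all $a,b,c$, then $\gamma^a\propto g_v^a$ and $\tilde\gamma^b\propto\tilde g_v^b$.*
3. *The motion of every local vector lies in the space $\mathcal E_0$ defined by $\dot g_u^a\in\mathbb Cg_u^a$ and $\dot{\tilde g}{}_u^b\in\mathbb C\tilde g_u^b$, on all of $O$, for all $a,b$ and all non-leaf skeleton vertices $u$.*

**PROOF.** (1) For each $c$, the three columns of the determinant lie in $\operatorname{span}(\mathbf 1,\delta_m)$ for some $m$. Thus $w$ is a certificate. Its forms have rank at most $4T<T^2$ by (6), so it is rigid.

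(2) Put $\mu=g_v/\gamma$ and $\tilde\mu=\tilde g_v/\tilde\gamma$. For $m=1,2,3$,
$$g_m/g_v\propto\mathbf 1+\tau_m\delta_m,\qquad 1+\tau_m=(\Gamma_{vm}\Gamma_{mv})^{-1}.$$
The $\tau_m^a$ are algebraically independent. The equation for $c=v$ is $\det[\mathbf 1,\mu^a,\tilde\mu^b]=0$. Using it in the equation for $c=m$ gives
$$\frac{\det[\mathbf 1,\mu^a,\delta_m]}{\tau_m^a\mu_m^a}=\frac{\det[\mathbf 1,\tilde\mu^b,\delta_m]}{\tilde\tau_m^b\tilde\mu_m^b}.$$
Both sides therefore equal a constant $k_m$, independent of $a$ and $b$. With indices modulo three, $\mu^a_{m+2}-\mu^a_{m+1}=k_m\tau_m^a\mu_m^a$. This linear system has a solution with invertible entries, so its determinant vanishes:
$$k_1k_2k_3\,\tau_1^a\tau_2^a\tau_3^a+k_1\tau_1^a+k_2\tau_2^a+k_3\tau_3^a=0\quad\text{for all }a .$$
The $T\ge4$ vectors $(\tau_1^a\tau_2^a\tau_3^a,\tau_1^a,\tau_2^a,\tau_3^a)$ generically span $\mathbb C^4$. Hence all $k_m$ vanish, and $\mu^a,\tilde\mu^b$ are multiples of $\mathbf 1$.

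(3) For a junction, rigidity and (6) allow us to apply part 2 to $\gamma+z\dot\gamma$ and $\tilde\gamma+z\dot{\tilde\gamma}$. So $\dot g_v/g_v$ takes the same value at any two observed nodes in different branches, and hence at all observed nodes. The same holds with tildes.

For an observed non-leaf node $j$, take observed $i,k$ in different branches at $j$. Use (7) for $(ij|kj)$ with $p=\tilde p=j$. The equation $\ell_i^{ab}=0$ gives $\dot{\tilde\lambda}{}^b=0$, and $\ell_k^{ab}=0$ gives $\dot\lambda^a=0$. Since $\lambda=g_j(i)$ and $\tilde\lambda=\tilde g_j(k)$, the claim follows. ∎

### 4.3 Certificates across a cluster

Assume $|O|\ge3$. For a skeleton edge $f=uv$, let $P_f=\operatorname{span}(g_u,g_v)$, and define $\tilde P_f$ likewise. The plane $P_f$ is also spanned by the restrictions of $g_u$ to the two sides of $f$, extended by zero. Thus the column of either end determines it.

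Cutting the skeleton at its observed vertices splits it into *cells*. The leaves of a cell are observed, and its internal vertices are junctions. Its latent nodes, if any, form one cluster. The next lemma is proved in Appendix B.

**Lemma 9.** *Assign values $\phi_{uv}$, rational in the parameters of a cell, to its ordered adjacent pairs. Suppose that*
$$\sum_{u\sim v}\big(A_{uv}\phi_{uv},\ \tilde A_{uv}\phi_{vu}\big)=(0,0)\quad\text{at each junction }v, \tag{8}$$
$$\eta_c(u)\tilde\eta_c(v)\phi_{uv}+\eta_c(v)\tilde\eta_c(u)\phi_{vu}=0\quad\text{for each relay }c\text{ on }uv. \tag{9}$$
*Then there is a certificate with $w(g_u\otimes\tilde g_v)=\phi_{uv}$. It involves only the observed nodes and parameters of the cell, and it vanishes on $P_f\otimes\tilde P_f$ for every edge $f$ outside the cell.*

These equations resemble the equilibrium conditions for stresses in body-and-bar frameworks [15]. A short edge can contribute any vector of $\mathbb C^2$ to (8). A long edge can contribute any multiple of one vector. That vector has two nonzero components, and its direction varies with the edge's own $\eta_c$.

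A nonzero value on an edge can therefore be *propagated* away from that edge by the following rule.

- At a junction with an onward short edge, use one such edge to satisfy (8).
- At any other junction, use two onward long edges. Call this junction a *fork*.
- Stop at observed vertices.

At a fork, the two onward directions vary independently of each other and of the incoming direction. So the $2\times2$ system is generically solvable, and both new values are nonzero.

The *support* of such a certificate is the set of edges with $(\phi_{uv},\phi_{vu})\neq0$. Its *cost* is the number of relays and leaves of $\mathcal G$ on these edges.

**Lemma 10.** *On $\mathcal E_0$, the linear map $(s_c^{ab}\ell_c^{ab})_{a,b}$ has rank at most $2T-1$ if $c$ is a relay on the support, and at most $2T$ if $c$ is a leaf on the support. It vanishes for all other $c$. Consequently, the certificate is rigid if its cost is at most $2$, or if its cost is at most $3q-1$ and its support contains a long edge.*

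**PROOF.** Non-leaf skeleton vertices contribute zero by the definition of $\mathcal E_0$. Every edge $f$ has such a vertex as an end, so motions in $\mathcal E_0$ preserve $P_f$ and $\tilde P_f$.

For a relay or leaf $c$ on $f$, it follows that $\dot g_c^a\in P_f^a$ and $\dot{\tilde g}{}_c^b\in\tilde P_f^b$. Modulo $g_c^a$ and $\tilde g_c^b$, these variations are described by $2T$ numbers. They contribute nothing if $f$ is outside the support.

For a relay on $uv$, the nonzero choice $\dot g_c^a=\eta^a_c(v)g_v^a$, $\dot{\tilde g}{}_c^b=\tilde\eta^b_c(v)\tilde g_v^b$ contributes zero by (9). This lowers its rank bound to $2T-1$.

In the two stated cases, the total rank is at most $4T$ or at most $2T(3q-1)-1$. Both are less than $T^2$, so Lemma 5 applies. ∎

### 4.4 Recovering the topology

**Theorem 11.** *Let $h\ge4$ and $T\ge6\lceil h/3\rceil-2$. Then $\mathcal C_h$ is learnable at period $T$. This remains true if the links are restricted to be causal, to have norm below a given bound, or both.*

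**PROOF.** Suppose $\mathcal G,\mathcal G'\in\mathcal C_h$ have the same observed nodes and $V(\mathcal G)=V(\mathcal G')$. Steps 1–5 show that $\mathcal G=\mathcal G'$. We work at parameters given by Lemma 6 and omit the superscripts $a,b$ when one block suffices.

*Step 1: edges between observed nodes agree.* A certificate (7) of $\mathcal G$ annihilates every $g'_c\otimes\tilde g'_c$. In $\mathcal G'$, the nodes annihilated by its first factor share one projection to $[i,j]$. Those annihilated by its second factor share one projection to $[k,l]$. By symmetry, the two trees have the same covered pairs.

By Lemma 7 and the definition, $(ij|ij)$ is covered exactly when $i$ and $j$ are adjacent in the tree. This proves the step and settles $|O|=2$. Assume now that $|O|\ge3$.

*Step 2: each such edge splits $O$ in the same way.* Let $ij$ be such an edge. Let $B$ be the set of observed nodes other than $j$ on the side of $j$ in $\mathcal G$. Suppose that some node of $B$ is on the side of $i$ in $\mathcal G'$. We use the certificates of type (7)
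$$(y_i-t_{ij}y_j)\big(\tilde y_k-\tilde g_j(k)\tilde y_j\big)\quad(k\in B),\qquad (y_j-t_{ji}y_i)(\tilde y_i-\tilde t_{ij}\tilde y_j), \tag{10}$$
and their mirror images, obtained by exchanging variables with and without tildes.

For $k\in B$, let $m\in\{i,j\}$ be the node nearer to $k$ in $\mathcal G'$. There, $m$ and $k$ have the same projection to $[i,j]$ and different projections to $[j,k]$. So the factor $y_i-t_{ij}y_j$ vanishes at $g'_m$. It cannot vanish at both $g'_i$ and $g'_j$. Hence $m=i$ for every $k\in B$, and $t'_{ji}=1/t_{ij}$.

Evaluating (10) and the mirror images at node $j$ of $\mathcal G'$ now gives $g'_j=g_j$ on $B$ and $t'_{ij}=1/t_{ji}$. The same relations hold with tildes. On $\{j\}\cup B$, therefore,
$$g'_i\propto(1,\ \kappa_{ij}\,g_j|_B),\qquad \tilde g'_i\propto(1,\ \tilde\kappa_{ij}\,\tilde g_j|_B). \tag{11}$$

Let $f\neq ij$ be a skeleton edge of $\mathcal G$ at $j$. We construct a rigid certificate with $f$ in its support. Follow a path from $j$ through $f$ to another leaf of the cell of $f$.

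If all its edges are short, propagate a nonzero value along this path. The cost is at most one.

Otherwise, put a nonzero solution of (9) on its first long edge. Propagate back to $j$ along the short edges, and forward by the rule. If $\nu$ forks occur, the cluster has at least $3\nu+1$ nodes, so $\nu\le q-1$. Since $j$ is not a leaf, the cost is at most $(2\nu+1)+(\nu+1)\le3q-1$.

In both cases the certificate is rigid by Lemma 10, so it annihilates $g'_i\otimes\tilde g'_i$. On the observed nodes of the cell, the vectors (11) span $P_f$ and $\tilde P_f$ as $\kappa_{ij}$ and $\tilde\kappa_{ij}$ vary. The certificate is nonzero on $P_f\otimes\tilde P_f$ and does not depend on these two variables. Its value on (11) is thus a nonzero polynomial in them. This contradicts genericity.

*Step 3: the skeletons agree.* By Lemma 7, two paths with observed ends are edge-disjoint exactly when they form a covered pair and share no edge between observed nodes. By Steps 1 and 2, this relation is the same in both trees.

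It determines vertex-disjointness as well. For distinct observed nodes $i,j,k,l$:

- $k\in[i,j]$ exactly when $[i,k]$ and $[k,j]$ are edge-disjoint;
- $[i,j]$ and $[k,l]$ are vertex-disjoint exactly when they are edge-disjoint while $[i,k]$ and $[j,l]$ are not.

A bipartition of $O$ is induced by an edge exactly when every path with ends in one part is disjoint from every path with ends in the other, one-point paths included. So the two skeletons induce the same bipartitions.

Buneman's theorem [16, Theorem 3.1.4] states that a partially labeled tree whose unlabeled vertices have degree at least three is determined by these bipartitions. Hence the skeletons coincide.

*Step 4: the long edges agree, except possibly in one configuration.* Apply Lemma 8(2) in $\mathcal G$ to the determinant certificates of $\mathcal G'$. This gives $g'_v\propto g_v$ and $\tilde g'_v\propto\tilde g_v$ at every junction.

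Suppose $e=uv$ is short in $\mathcal G$ and carries a relay $c$ in $\mathcal G'$. By Step 1, one end of $e$ is a junction, so $P'_e=P_e$ and $\tilde P'_e=\tilde P_e$.

In $\mathcal G$, put $(\phi_{uv},\phi_{vu})=(1,0)$ and propagate in both directions to obtain a certificate $w$. On $P_e\otimes\tilde P_e$ it is a product of two nonzero linear forms. The columns $g'_u,g'_c,g'_v$ are pairwise independent, as are their counterparts with tildes. Each form annihilates at most one of the three. So $w$ is nonzero at one of these nodes of $\mathcal G'$, and by Lemma 6 it cannot be rigid.

If the propagation has $\nu$ forks, the cluster has at least $3\nu$ nodes and the cost is at most $2\nu+(\nu+2)$. For $\nu\le q-1$, Lemma 10 makes $w$ rigid, a contradiction.

Hence $\nu=q$, and the cluster consists exactly of the $q$ forks and their $2q$ relays. No fork has an unused edge: a short one would have been selected, and a long one would add a latent node. So the cell has $q$ junctions, all of degree three, and $e$ is its only short edge.

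*Step 5: the remaining configuration.* Suppose first that $q=2$ and $e$ joins the two junctions. The same cell in $\mathcal G'$ has at most six latent nodes, so one of its four other edges is short there. Exchange the trees and repeat Step 4 with that edge.

We may thus assume that $q\ge3$ or that $e$ has an observed end. Then some junction $u$ of $e$ is the root of an arm $\mathcal P$ of order $n$, not containing $e$, with $1\le n\le q-1$. Let $f$ be the third edge at $u$.

Construct a second certificate $w_0$. Put zero on $\mathcal P$ and a nonzero solution of (9) on $f$. Balance $u$ using $e$, and propagate outward. The support consists of all edges of the cell outside $\mathcal P$, and both values on $e$ are nonzero. The cost is at most $(3q+2)-(3n+2)\le3q-3$, so $w_0$ is rigid.

Let $\mathcal E\subseteq\mathcal E_0$ be the common kernel of all the forms $\ell_c^{ab}$ of $w_0$. It contains the motion of every local vector, and it has the dependence and symmetry required in Lemma 5. We bound the rank of the forms of $w$ on $\mathcal E$.

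- On a long edge outside $\mathcal P$, equation (9) makes $w$ a multiple of $w_0$. Relays and leaves on such edges contribute zero.
- If $e$ ends at a leaf $l$, write $\dot g_l^a\equiv x^ag_u^a$ and $\dot{\tilde g}{}_l^b\equiv\tilde x^b\tilde g_u^b$ modulo $g_l^a$ and $\tilde g_l^b$. On $\mathcal E$ we have $x^a\phi_{ul}^{ab}+\tilde x^b\phi_{lu}^{ab}=0$ for all $a,b$, where $\phi$ denotes the nonzero values of $w_0$. So $l$ contributes rank at most one.
- The arm has $2n+1\ge3$ relays and at most $n+1$ leaves. By Lemma 10 it contributes at most $2T(3q-1)-3$.

The total is less than $T^2$. Thus $w$ is rigid, contradicting Step 4. We conclude that $\mathcal G=\mathcal G'$.

*Step 6: the decision rule.* For a given $O$, the class contains finitely many trees. Among those whose variety contains the observed blocks (5), return one whose variety has least dimension.

The varieties are distinct and irreducible. Hence no other variety of dimension at most $\dim V(\mathcal G)$ contains $V(\mathcal G)$. The rule is therefore correct for $\mathcal G$ outside the zero set of a nonzero polynomial in $(t,\tilde t,s)$.

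The points with $\tilde t=\bar t$ and Hermitian $s_c$ form a real form of the complex parameter space, so this polynomial does not vanish identically on them. By the birational change of variables in Section 2.1, all failures lie in the zero set of a nonzero real polynomial in the real and imaginary parts of $H_{uv}(2\pi a/T)$ and $R_u^{ab}(0)$.

Evaluating these quantities is a continuous linear surjection, even on causal filters, since $T$ taps interpolate any $T$ values. The complement of the zero set is thus open and dense in $\Theta_T(\mathcal G)$, and also in the restricted parameter sets. ∎

**Corollary 12.** *For $h\ge4$, the class $\mathcal C_h$ is learnable at period $T$ if and only if $T\ge6\lceil h/3\rceil-2$.*

**PROOF.** Sufficiency is Theorem 11. For necessity, apply Theorem 4(1) with $q=\lceil h/3\rceil$, for which $3q-2\le h$. ∎

## 5 Illustrations

*Cluster size for a given period.* For $T\ge10$, the largest $h$ for which $\mathcal C_h$ is learnable is $3\lfloor(T+2)/6\rfloor$.

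| Period $T$ | 12 | 24 | 52 | 365 |
|---|---|---|---|---|
| Largest learnable $h$ | 6 | 12 | 27 | 183 |

The first column is the period of the monthly climate data in [1].

*A strict hierarchy.* For $q\ge2$, the pair in Theorem 4(2) differs only in the position of one relay. It is confusable at every period up to $6q-3$ and generically distinguishable at every period from $6q-2$ on. When $3$ divides $h$, the threshold is therefore exact for arbitrarily weak links as well. For other $h$, the matching example uses one strongly coupled edge.

*Weak causal links.* Restrict to causal links of small norm, and keep the assumption of [1] that latent nodes are at least three hops from all leaves. For $h\ge4$, Theorems 4(3) and 11 place the least sufficient period between $2\lfloor h/3\rfloor$ and $6\lceil h/3\rceil-2$. Thus, for unstructured links, no fixed period allows the separation between latent nodes to be dropped, even under Assumption 1.

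## 6 Conclusions

For bidirected trees satisfying Assumption 1, with unstructured two-sided links and clusters of size at most $h\ge4$, the least period that permits generic learning is $6\lceil h/3\rceil-2$. Below this period, a latent subtree has enough freedom to imitate arbitrary small correlations between neighboring inputs, and it can conceal a change of topology next to it.

The positive result concerns exact covariances and gives no bound on computation or sample size. Its genericity is among unstructured filters, so it does not replace [1] on the phase-constrained family studied there. The exact thresholds for causal links and for $h\le3$ remain undetermined. For $h\le3$, our results place the least sufficient period between $4$ and $10$.

## Appendix A: Proof of Lemma 2

*One frequency.* For Hermitian $T\times T$ matrices $S_1,\dots,S_r$, consider the real-linear map
$$\mathcal D(D_1,\dots,D_r)=\sum_c\Im(D_cS_c)$$
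from complex diagonal matrices to Hermitian matrices. For Hermitian $W$ we have $\operatorname{tr}(W\,\Im(DS))=\Im\operatorname{tr}(DSW)$. So $\mathcal D$ fails to be onto exactly when some Hermitian $W\ne0$ satisfies
$$\operatorname{diag}(S_cW)=0\quad\text{for all }c. \tag{12}$$
We show that this happens only in real codimension at least two.

Fix the support of $W$, with $E$ nonzero entries, and view it as a bipartite graph on rows and columns. Suppose its nontrivial components have $m_k$ rows and $n_k$ columns, and put $\rho=\sum_k(m_k+n_k-1)$.

For one $c$, equations (12) and their conjugates say that the matrix $(S_c^{ab}W^{ba})$ has zero row and column sums. After complexification, their rank is that of the incidence matrix of the bipartite graph, which is $\rho$. Thus (12) imposes $r\rho$ independent real conditions.

The ratio $mn/(m+n-1)$ is nondecreasing in each of $m,n\ge1$. Hence
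$$E\le\sum_km_kn_k\le\frac{T^2}{2T-1}\,\rho<r\rho ,$$
where the last inequality uses $r\ge2$ and $T\le2r-1$. This is the count in Nash-Williams' arboricity formula [17] for $K_{T,T}$.

Unit-norm Hermitian matrices with the given support form a manifold of dimension $E-1$. The bad tuples are therefore covered by finitely many smooth images of manifolds of dimension at most
$$(E-1)+rT^2-r\rho\ \le\ rT^2-2 .$$

*All frequencies.* Let $S_c\in\mathcal B$ be block diagonal in time, with a repeated $T\times T$ block $Q_c$. Its symbol is $U(\omega)Q_cU(\omega)^*$, where
$$U(\omega)_{ak}=T^{-1/2}e^{-\iota k(\omega+2\pi a/T)}$$
is unitary. Allowing $\omega$ to vary adds one dimension to the bad set. So the tuples $(Q_c)$ that are bad at some frequency have measure zero. Choose positive definite $Q_c$ outside this set.

Given a Hermitian $Y\in\mathcal B$, take the minimum-norm solution $(D_c(\omega))$ of $\mathcal D(\omega)(D_1,\dots,D_r)=Y(\omega)$. It is real-linear in $Y(\omega)$ with smooth periodic coefficients, so its entries have absolutely convergent Fourier series.

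Replacing $\omega$ by $\omega+2\pi/T$ cyclically permutes the indices of all the data. By uniqueness, it does the same to the solution. Hence $D_c^{aa}(\omega)=F_c(\omega+2\pi a/T)$ for filters $F_c$, as required.

*The causal case.* If $r\ge T$, choose positive $S_c$ that are diagonal in time and span all $T$-periodic diagonal operators. Every causal element of $\mathcal B$ is then $\sum_cF_cS_c$ with causal filters $F_c$. Finally, $Y=\Im(\iota L)$, where $L$ is the diagonal of $Y$ plus twice its strictly lower triangular part. ∎

## Appendix B: Proof of Lemma 9

Restrict all columns to the $m$ observed nodes of the cell, and let $n$ be its number of junctions. Let $W=\sum_fP_f\otimes\tilde P_f$, summed over its edges. This space is spanned by the $3(m+n)-2$ matrices $g_u\otimes\tilde g_v$ with $u\simeq v$.

By (3), each junction $v$ gives two relations:
$$\sum_{u\simeq v}A_{uv}\,g_u\otimes\tilde g_v=0,\qquad \sum_{u\simeq v}\tilde A_{uv}\,g_v\otimes\tilde g_u=0 . \tag{13}$$
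These $2n$ relations are independent. To see this, root the cell at a leaf. In a nontrivial combination, take a deepest junction $v$ involved and a child $u$ of $v$. Among the relations involved, the pair $(u,v)$ occurs only in the first relation at $v$, and $(v,u)$ only in the second.

We claim that $\dim W\ge3m+n-2$ generically. For $m=2$, the cell is one edge and $\dim W=4$. For $m\ge3$, delete a leaf $l$ with neighbor $v$, and suppress $v$ if it is left with degree two. Restriction maps $W$ onto the corresponding space of the smaller cell.

If $v$ had degree at least four, the kernel contains the three independent matrices $\delta_l\otimes\delta_l$, $\delta_l\otimes\tilde g_v$ and $g_v\otimes\delta_l$.

If $v$ had degree three, use the restrictions of $g_v$ to its three branches as a basis, and likewise for $\tilde g_v$. The planes at $v$ become $\operatorname{span}(\delta_k,\mathbf 1)$ for $k=1,2,3$. The annihilator of the sum of their tensor products consists of the $3\times3$ matrices with zero diagonal and zero row and column sums. It has dimension one, so the sum has dimension eight. Restriction maps this sum into the four-dimensional space of the merged edge. The kernel therefore has dimension at least four.

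The claim follows by induction. Consequently, (13) spans all linear relations among the generators of $W$.

Assign the value $\phi_{uv}$ to $g_u\otimes\tilde g_v$ for $u\sim v$, and zero to each $g_u\otimes\tilde g_u$. By (8) this assignment respects (13), so it defines a functional on $W$. Extend it to all matrices on the observed nodes of the cell, working over the field of rational functions in the cell's parameters.

By (4) and (9), it annihilates the terms of the relays. For an edge $f$ outside the cell, $P_f$ and $\tilde P_f$ restrict into the lines spanned by $g_l$ and $\tilde g_l$ for one leaf $l$ of the cell. So the functional vanishes on $P_f\otimes\tilde P_f$, and it is a certificate. ∎
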